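# Complex-Time Learning Dynamics of a Linear Autoencoder and Borel Summation of Its Diagram Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected loss of a linear autoencoder trained by gradient flow has a formal expansion in time whose coefficients count diagrams. We ask whether these coefficients determine the learning curve, and answer this by locating the singularities of training in complex time. Every trajectory, for any dimensions and any initialization, extends holomorphically to the half-plane $\operatorname{Re}\tau>0$ of the variable $\tau=e^{2t}-1$, with explicit dimension-free bounds. The same holds for factorizing any target of operator norm at most one. The shape of this domain is optimal up to constants, and no such domain exists for three layers. We then show that the diagram expansion diverges at every finite size, but that its Borel sum equals the expected loss at all times. The estimates are uniform in the size of the model. They bound the diagram order needed for a given accuracy, and show that limit solutions obtained from the leading diagrams are valid beyond their radius of convergence.

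## 1 Introduction

**Motivation.** Gradient flow for a two-layer linear network is among the simplest nonlinear models of learning. Its known closed-form solutions require aligned or suitably balanced initial weights, and independent Gaussian weights are neither. Yarotsky et al. (2026) proposed to expand the expected loss in powers of the training time and to compute the coefficients by counting diagrams. Golikov et al. (2026a) applied this method to the linear autoencoder and summed the leading diagrams in several large-size regimes.

The method exchanges an infinite sum first with an expectation and then with a large-size limit. Golikov et al. (2026a) leave both exchanges unjustified and expect their results to be reliable for small times. Yet several of their formulas agree with experiments long after the series has stopped converging.

This raises a question: *does the diagram expansion contain the whole learning curve, even at finite size?* A single trajectory is real-analytic and so is determined by its Taylor series. An average of trajectories need not be. The radius of convergence shrinks as the initialization grows, so the average could contain terms such as $e^{-1/(\sigma^2t)}$ that no diagram detects.

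We exclude this by finding a region of complex time in which no trajectory has a singularity, however large its initialization. To our knowledge, such a region has not been determined before. Appendix A reviews related work.

**Our contribution and the structure of the paper.**

1. In Section 3 we give an explicit domain of holomorphy shared by all trajectories (Theorem 1). No balance, alignment, width or smallness assumption is needed. We show that the domain is nearly optimal and that it has no analogue at depth three.
2. In Section 4 we find the exact factorial growth rate of the diagram expansion. We prove that its Borel sum is the expected loss for all sizes and all times (Theorem 2).
3. In Section 5 we bound the error of a summation that uses finitely many diagrams, uniformly in the size (Theorem 3). We also justify the coefficientwise large-size limit for all times (Corollary 1).

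The proofs are in Appendices B–D.

## 2 The setting: gradient flow in complex time

Let $U\in\mathbb R^{H\times p}$ and $V\in\mathbb R^{H\times q}$, and let $F\in\mathbb R^{p\times q}$ be a target with $\|F\|\le1$. The residual, the loss and the gradient flow are

$$E=U^\top V-F,\qquad L=\tfrac12\operatorname{Tr}(E^\top E),\qquad \dot U=-VE^\top,\quad \dot V=-UE. \tag{1}$$

Since $L$ does not increase, real solutions exist for all $t\ge0$. A learning rate $1/T$ replaces $t$ by $t/T$.

Throughout, $\|\cdot\|$ is the operator norm, and $C,c$ denote positive absolute constants. When (1) is continued to complex $t$, the symbol $\top$ remains the plain transpose. The conjugate transpose is denoted by $*$.

The *linear autoencoder* is the case $q=p$, $F=I$, with independent $\mathcal N(0,\sigma^2)$ initial weights. Its loss is $L=\frac12D-R+\frac p2$, where $D=\|U^\top V\|_F^2$ and $R=\operatorname{Tr}U^\top V$. On polynomials in the weights, diagram merging is the operation $G\star G'=\nabla G\cdot\nabla G'$. The diagram expansion is the formal series

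$$\mathbb E[L(t)]\sim\frac p2+\sum_{s\ge0}Y_s\frac{(-t)^s}{s!},\qquad Y_s=\mathbb E\Big[\big(\tfrac12D-R\big)^{\star(s+1)}\Big], \tag{2}$$

with mergers performed from left to right. Equivalently, $(-1)^sY_s$ is the mean of the $s$-th derivative of $L-p/2$ at $t=0$.

## 3 A universal domain of holomorphy

### 3.1 The domain

Put

$$\tau=e^{2t}-1,\qquad \alpha=|\arg\tau|,\qquad \Omega=\{x+iy:\ |y|<\tfrac\pi4,\ e^{2x}\cos2y>1\}.$$

The map $t\mapsto\tau$ sends $\Omega$ conformally onto the right half-plane. The domain $\Omega$ contains all positive times. Near the origin its boundary is $x\approx y^2$, and for large $x$ it approaches the strip $|y|<\pi/4$.

**Theorem 1.** *For all $p,q,H$ and every real initialization, the solution of (1) extends holomorphically to $\Omega$. For $t\in\Omega$,*

$$\|E(t)\|\le|1+\tau^{-1}|\sec^2\alpha, \tag{3}$$

$$\|E(t)\|\le e^{|\tau|\tan\alpha}\sec\alpha\;\|E(0)\|, \tag{4}$$

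$$\operatorname{Re}\,(UU^\top+VV^\top)\succeq0. \tag{5}$$

*Inequality (4) also holds for the Frobenius norm.*

Note that (3) does not involve the initialization. By rescaling, an arbitrary nonzero target gives the domain $\Omega/\|F\|$. Free evolution, $F=0$, is holomorphic in the whole half-plane $\operatorname{Re}t>0$.

**Idea of the proof.** The loss gives no control in complex time, so we use a different positivity. The weights move by a matrix in the indefinite orthogonal group $O(p,q)$. In complex time this matrix defines two Hermitian forms, which equal the identity on the real axis.

While the forms stay positive, the Schwarz lemma limits how quickly they can degenerate near the boundary of a domain. In the imaginary time direction, the model's interaction with itself preserves the forms in a suitable moving frame, and only the target can make them degenerate. On the discs $|\tau-r|<r$ these two facts combine into a bound with the integrable exponent $r/(1+r)$. Every such disc can therefore be enlarged.

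### 3.2 Optimality

**Proposition 1.** *Let $F=I$ and fix any $p,H$.*

1. *In every domain strictly containing $\Omega$, property (5) fails for some initialization. For each real $t>0$, the bound (3) is sharp.*
2. *If all trajectories extend holomorphically to a domain containing $(0,\infty)$, then this domain lies in*
$$\Omega^+=\Big\{x+iy:\ |y|<\tfrac\pi2,\ x>\tfrac{2y}{\pi}\operatorname{artanh}\tfrac{2y}{\pi}\Big\}.$$

Near the origin, the boundary of $\Omega^+$ is $x\approx4y^2/\pi^2$. Both the parabolic tangency and the bounded height of $\Omega$ are therefore necessary. The corresponding constants are optimal within factors of $\pi^2/4$ and $2$.

The theorem is specific to two factors. The scalar loss below describes both a three-layer network and an order-three tensor decomposition.

**Proposition 2.** *Consider gradient flow for $\frac12(u_1u_2u_3-1)^2$. For all $t_0,\varepsilon>0$ there is a real initialization whose trajectory has no holomorphic extension to the disc $|t-t_0|<\varepsilon$.*

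## 4 Summing the diagram expansion

We now specialize to the autoencoder with $\sigma>0$.

### 4.1 Divergence

**Proposition 3.** *For all $p,H\ge1$,*

$$\lim_{s\to\infty}\big(Y_s/s!^2\big)^{1/s}=2\sigma^2.$$

*In particular, the series (2) diverges for every $t\ne0$.*

Thus the expectation can never be exchanged with the ordinary sum. It can, however, be exchanged with the Borel sum.

### 4.2 Borel summation

Substituting $t=\frac12\log(1+\tau)$ turns (2) into $\frac p2+\sum_kb_k\tau^k$, where

$$b_k=\frac{(-1)^k}{k!}\sum_{s=0}^k\genfrac{[}{]}{0pt}{}{k}{s}2^{-s}Y_s$$

and the brackets denote unsigned Stirling numbers of the first kind. The coefficient $b_k$ involves only $Y_0,\dots,Y_k$. We measure rates and losses in the units

$$\Lambda=1+(p+H)\sigma^2,\qquad N=\min(p,H)+p^2H\sigma^4.$$

Here $N/2$ is the difference between the mean initial loss and the minimal loss.

**Theorem 2.** *The series $\mathcal B(z)=\sum_kb_kz^k/k!$ converges for $|z|<1/(4\sigma^2)$. It extends holomorphically to all points at distance less than $1/(4\sigma^2)$ from $[0,\infty)$, and*

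$$|\mathcal B(z)|\le CN(1+\Lambda z)^6\qquad(z\ge0). \tag{6}$$

*For all $p,H,\sigma$ and all $t\ge0$,*

$$\boxed{\ \mathbb E[L(t)]=\frac p2+\int_0^\infty e^{-z}\,\mathcal B\big((e^{2t}-1)z\big)\,dz.\ } \tag{7}$$

*Without the change of variable, the series (2) is Borel summable to $\mathbb E[L(t)]$ for $0<t<1$.*

The diagrams therefore determine the expected loss exactly, with no exponentially small term left over.

## 5 Large scale limit

### 5.1 How many diagrams are needed

**Theorem 3.** *There are absolute constants $c,C$ with the following property. For $t\ge0$ and $1\le n\le p+H$, put*

$$Z=\frac{cn}{1+\Lambda\tau},\qquad \pi_k=\int_0^Ze^{-z}\frac{z^k}{k!}\,dz.$$

*Then*

$$\Big|\mathbb E[L(t)]-\frac p2-\sum_{k=0}^n\pi_kb_k\tau^k\Big|\le CN(1+\Lambda\tau)^6e^{-Z/2}.$$

The approximation is an explicit linear combination of $Y_0,\dots,Y_n$. For $\varepsilon\le1/2$, it reaches error $\varepsilon N$ at order

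$$n=O\Big((1+\Lambda\tau)\log\frac{1+\Lambda\tau}{\varepsilon}\Big),$$

provided this order is at most $p+H$. In the free and lazy regimes the natural time is $\Lambda t$. For $t\le1$, the required order is nearly linear in it.

### 5.2 Faces of the Pareto polygon

The faces of the Pareto polygon of Golikov et al. (2026a) label the possible sets of leading monomials of $Y_s$. Keeping only these monomials amounts to taking a coefficientwise limit of (2).

**Corollary 1.** *Consider a sequence of autoencoders with $p+H\to\infty$. Choose $T\asymp\Lambda$ and $N'\asymp N$. Suppose that $1/T\to\lambda$ and that $Y_s/(N'T^s)\to y_s$ for each $s$.*

*Then $f(t)=\sum_sy_s(-t)^s/s!$ converges near $0$. It extends holomorphically to $\lambda^{-1}\Omega$, understood as the right half-plane when $\lambda=0$. Moreover,*

$$\frac{\mathbb E[L(t/T)]-p/2}{N'}\longrightarrow f(t)\qquad\text{for every }t\ge0.$$

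The admissible choices of $T$ and $N'$ include the following.

| Face | Regime | $T$ | $N'$ |
|---|---|---|---|
| A, AB, B | Free evolution | $(p+H)\sigma^2$ | $p^2H\sigma^4$ |
| BC, C | Lazy training | $H\sigma^2$ | $p$ |
| CD | Mean field | $1$ | $p$ |
| EA | Rich, underparameterized | $1$ | $H$ |
| Whole polygon | $H\asymp p\asymp\sigma^{-2}$ | $1$ | $p$ |

Given the limiting coefficients computed by Golikov et al. (2026a), their formulas (20)–(23), (29) and (30) thus hold at all times in these units. For example, on Edge EA with $p\sigma^2\to\rho$ they find

$$f(t)=\frac12\Big(\frac{1+\rho^2}{(1+\rho\sinh2t)^2}-1\Big).$$

The Taylor series of this function has radius $\frac12\operatorname{arsinh}(1/\rho)$, which can be arbitrarily small. Its poles in the right half-plane have $|\operatorname{Im}t|\ge\pi/2$, in agreement with Theorem 1.

On Edge DE, where the initialization vanishes, all $y_s$ are zero in our normalization. There the corollary says only that the loss moves by $o(N)$ in bounded time.

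## 6 Discussion

**Summary.** The complex singularities of two-factor gradient flow avoid a fixed domain, regardless of the dimensions and the initialization. As a result, the divergent diagram expansion of the linear autoencoder can be summed exactly, with estimates that persist in the large-size limit.

**Future work.** We have placed the largest universal domain between $\Omega$ and $\Omega^+$, but have not identified it. Our proof uses isotropy of the inputs, so it does not cover a general empirical covariance. Proposition 2 rules out the same argument for deeper networks and higher-order tensors. Whether their diagram expansions determine the expected loss remains open.

## References

- D. Akhiezer, S. Gindikin. On Stein extensions of real symmetric spaces. *Math. Ann.*, 1990.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
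- C. Dominé et al. From lazy to rich: exact learning dynamics in deep linear networks. arXiv:2409.14623, 2024.
- K. Fukumizu. Effect of batch learning in multilayer neural networks. *ICONIP*, 1998.
- E. Golikov, Y. Gusev, D. Yarotsky. Exact learning dynamics of a linear autoencoder through diagram expansions. 2026a.
- E. Golikov, Y. Gusev, D. Yarotsky. A prism hierarchy of learning regimes in large linear autoencoders. arXiv:2606.05335, 2026b.
- A. Jaffe. Divergence of perturbation theory for bosons. *Comm. Math. Phys.*, 1965.
- S. Martin, F. Bach, G. Biroli. Silent alignment in two-layer linear networks: a high-dimensional perspective. arXiv:2610.29864, 2026.
- H. Min, S. Tarmoun, R. Vidal, E. Mallada. Convergence and implicit bias of gradient flow on overparametrized linear networks. arXiv:2105.06351, 2021.
- V. Rivasseau. Constructive matrix theory. *JHEP*, 2007.
- A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. arXiv:1312.6120, 2013.
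- A. Sokal. An improvement of Watson's theorem on Borel summability. *J. Math. Phys.*, 1980.
- S. Tarmoun, G. França, B. Haeffele, R. Vidal. Understanding the dynamics of gradient flow in overparameterized linear models. *ICML*, 2021.
- D. Yarotsky, E. Golikov, Y. Gusev. Gradient flow through diagram expansions: learning regimes and explicit solutions. arXiv:2602.04548, 2026.
- S. Zhang, G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

## A Literature overview

### A.1 Gradient flow for linear networks

Saxe et al. (2013) solve the flow for aligned initializations. When the conserved imbalance $UU^\top-VV^\top$ is a scalar matrix, the flow reduces to a Riccati equation (Fukumizu, 1998; Tarmoun et al., 2021; Dominé et al., 2024). Martin et al. (2026) derive high-dimensional limits under this assumption. In these cases the complex singularities can be read from a formula. For general imbalance, results such as those of Min et al. (2021) and Zhang & Peyré (2026) concern convergence in real time.

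### A.2 Diagram expansions

Yarotsky et al. (2026) treat the expansion as formal and mention that Borel summation might be required. Golikov et al. (2026b) prove limit theorems for *weight-tied* autoencoders in four regimes. They caution that the averaged series need not converge, and that coefficientwise limits need not commute with summation or analytic continuation. Proposition 3, Theorem 2 and Corollary 1 settle these points for the untied population loss.

### A.3 Analytic tools

Proving divergence by discarding diagrams of a common sign is a classical idea (Jaffe, 1965). So is deriving Borel summability from holomorphy in a disc tangent to the origin, which is due to Nevanlinna (see Sokal, 1980). We use the Borel–Pólya contour integral directly. Summability uniform in the matrix size is known for quartic matrix integrals (Rivasseau, 2007).

The admissible set in Appendix B is modeled on the matrix ball that complexifies $O(p,q)/(O(p)\times O(q))$. It is a relative of the complex crown of Akhiezer & Gindikin (1990). No results from that theory are needed.

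## B Proof of Theorem 1

### B.1 Lifting the flow

Let $W_0=(U(0)\ \ V(0))$, $\Gamma=W_0^\top W_0\succeq0$, $\gamma=\|\Gamma\|$ and $J=\operatorname{diag}(I_p,-I_q)$. Define a square matrix $g=(g_1\ \ g_2)$, with blocks of $p$ and $q$ columns, by

$$\dot g_1=-g_2E^\top,\qquad \dot g_2=-g_1E,\qquad E=g_1^\top\Gamma g_2-F,\qquad g(0)=I. \tag{8}$$

Then $U=W_0g_1$ and $V=W_0g_2$ solve (1). Since $E$ is bounded for $t\ge0$, the matrix $g$ exists for all such $t$.

Differentiation shows that $g_1g_1^\top-g_2g_2^\top=J$ along the flow, in real or complex time. Hence also $g^\top Jg=J$. The first identity and (8) give

$$\dot g_1+g_1U^\top U=J\Gamma g_1+g_2F^\top. \tag{9}$$

For a complex matrix $g$ with $g^\top Jg=J$, put

$$h_1=g_1^*Jg_1,\qquad h_2=-g_2^*Jg_2,\qquad h_{12}=g_1^*Jg_2.$$

Call $g$ *admissible* if $h_1\succ0$ and $h_2\succ0$. In that case define

$$m=\max_i\|h_i^{-1}\|,\qquad \mu=\max_i\|g_ih_i^{-1/2}\|^2.$$

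A real $g$ has $h_i=I$ and $m=1$. For a $p\times q$ matrix $A$, let

$$|A|_g=\|\bar h_2^{-1/2}A^\top h_1^{-1/2}\|=\|\bar h_1^{-1/2}Ah_2^{-1/2}\|.$$

The definitions imply

$$|F|_g\le m,\qquad |E|_g\le\gamma\mu+m. \tag{10}$$

After reordering coordinates, the substitution $(g_1,g_2,J,E,F)\mapsto(g_2,g_1,-J,E^\top,F^\top)$ preserves this setup and exchanges $h_1$ with $h_2$. We call it *the symmetry*, and use it to prove statements for one index only.

For admissible $g$, set $P=(g_1h_1^{-1/2}\ \ \bar g_2\bar h_2^{-1/2})$. Since $g_1^*J\bar g_2=\overline{g_1^\top Jg_2}=0$, we have $P^*JP=J$. Thus $P^{-1}=JP^*J$, and

$$P^{-1}g_1=\begin{pmatrix}h_1^{1/2}\\0\end{pmatrix},\qquad P^{-1}g_2=\begin{pmatrix}h_1^{-1/2}h_{12}\\ \bar h_2^{-1/2}\end{pmatrix}. \tag{11}$$

Multiplying the second equation by $P$, and also using it to compute $g_2^*Jg_2$, we get

$$g_2=g_1h_1^{-1}h_{12}+\bar g_2\bar h_2^{-1},\qquad h_2+h_{12}^*h_1^{-1}h_{12}=\bar h_2^{-1}. \tag{12}$$

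**Lemma 1.** *For admissible $g$ we have $m\ge1$, $\|h_i\|\le m$ and $\|A\|\le m|A|_g$. With $\kappa=\sqrt{1-m^{-2}}$,*

$$|\xi^*h_{12}A^\top\xi|\le\kappa|A|_g\,\xi^*h_1\xi\qquad(\xi\in\mathbb C^p). \tag{13}$$

*Along a smooth path on which the solution of (8) is admissible, $m$ is locally Lipschitz and, almost everywhere,*

$$|d\log m|\le2\kappa|E|_g\,|dt|. \tag{14}$$

*Proof.* By (12), $h_2\preceq\bar h_2^{-1}\preceq mI$, and the symmetry gives $h_1\preceq mI$. This proves the first three claims.

For $K=h_1^{-1/2}h_{12}\bar h_2^{1/2}$, identity (12) gives

$$K^*K=I-\bar h_2^{1/2}h_2\bar h_2^{1/2}\preceq\kappa^2I.$$

Since $h_1^{-1/2}h_{12}A^\top h_1^{-1/2}=K\bar h_2^{-1/2}A^\top h_1^{-1/2}$, inequality (13) follows.

By (8), $dh_1$ is the sum of $-h_{12}E^\top dt$ and its adjoint. Hence $|d\log(\xi^*h_1\xi)|\le2\kappa|E|_g|dt|$ for each fixed $\xi\ne0$. The same holds for $h_2$. As $\log m$ is the maximum of $-\log(\xi^*h_i\xi)$ over $i$ and unit vectors $\xi$, we obtain (14). $\square$

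### B.2 Two estimates

Let $\Delta_r=\{\tau:|\tau-r|<r\}$, and let $\Delta_\infty$ be the right half-plane. Call $r\in(0,\infty]$ *good* if the real solution of (8) extends to a holomorphic admissible solution for $\tau\in\Delta_r$.

Put $\varphi=\tau/(2r-\tau)$ for finite $r$, and $\varphi=\tau$ for $r=\infty$. This is a conformal map of $\Delta_r$ onto the right half-plane, and real values of $\varphi$ correspond to real times.

**Lemma 2.** *If $r$ is good, then on $\Delta_r$*

$$|E|_g\le\frac{|d\varphi/dt|}{2\operatorname{Re}\varphi},\qquad m\le\sec(\arg\varphi).$$

*Proof.* Fix a time $t_0$ in the domain and take the matrix $P$ at $t_0$. Write

$$P^{-1}g_1(t)=\begin{pmatrix}A(t)\\B(t)\end{pmatrix}.$$

Then $A^*A-B^*B=h_1(t)\succ0$. So $A$ is invertible, and $\Psi=BA^{-1}$ is holomorphic with $\|\Psi\|<1$. By (8) and (11),

$$\Psi(t_0)=0,\qquad \dot\Psi(t_0)=-\bar h_2^{-1/2}E^\top h_1^{-1/2}.$$

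Apply the Schwarz lemma to $\eta^*\Psi\xi$ for unit vectors $\xi,\eta$. This gives the first bound.

Next, follow an arc $|\varphi|=\text{const}$ starting on the real axis, and put $\theta=|\arg\varphi|$. The first bound and (14) give $dm/d\theta\le\sqrt{m^2-1}\,\sec\theta$. Integrating from the last point at which $m=1$, we find

$$\operatorname{arcosh}m\le\int_0^\theta\sec\theta'\,d\theta'=\operatorname{arcosh}(\sec\theta).\qquad\square$$

**Lemma 3.** *On a vertical segment $t=x+iy$ that starts at a positive real time and on which the solution is admissible,*

$$\Big|\frac{d\log\mu}{dy}\Big|\le2(\gamma+m)\quad\text{almost everywhere}.$$

*Proof.* Along the segment, solve the linear equation

$$d\Xi=(U^\top U-h_1^{-1}h_{12}F^\top)\,\Xi\,dt,\qquad \Xi|_{y=0}=I,$$

and set $e=g_1\Xi$. By (9) and (12),

$$de=(J\Gamma e+\bar g_2\bar h_2^{-1}F^\top\Xi)\,i\,dy. \tag{15}$$

Since $e^*J\bar g_2=0$, the matrix $e^*J\,de=ie^*\Gamma e\,dy$ is anti-Hermitian. Therefore $e^*Je=\Xi^*h_1\Xi$ stays equal to $I$. It follows that $h_1^{1/2}\Xi$ is unitary and that $\|e\|=\|g_1h_1^{-1/2}\|$. Now (15) gives

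$$\|de/dy\|\le\gamma\sqrt\mu+\|\bar g_2\bar h_2^{-1/2}\|\,|F|_g\le(\gamma+m)\sqrt\mu.$$

Together with the symmetry, this yields $|d\sqrt\mu/dy|\le(\gamma+m)\sqrt\mu$. $\square$

### B.3 Every radius is good

Small radii are good by local existence near $g(0)=I$. An increasing limit of good radii is good. It therefore suffices to show that every finite good $r$ can be increased.

**Reaching a boundary point.** Let $t_*=x+iy_*$, with $0<y_*<\pi/4$, correspond to a point of $\partial\Delta_r$. On the segment $t=x+iy$, $0\le y\le y_*$, put

$$\psi(y)=r^2-|\tau-r|^2.$$

Direct computation gives

$$\psi'(y)=-4(1+r)\operatorname{Im}\tau,\qquad \tan(\arg\varphi)=\frac{2r\operatorname{Im}\tau}{\psi(y)}.$$

So $\psi$ is positive on $[0,y_*)$ and has a simple zero at $y_*$. Let $\vartheta=r/(1+r)$. By Lemma 2,

$$2m\le2+2\tan(\arg\varphi)=2-\vartheta\,\psi'/\psi.$$

Consequently

$$\exp\Big(2\int_0^ym\Big)\le e^{2y}\Big(\frac{\psi(0)}{\psi(y)}\Big)^{\vartheta}. \tag{16}$$

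The right-hand side is integrable on $[0,y_*)$ because $\vartheta<1$. We use this in three steps.

1. Lemma 3 and (16) show that $\mu$ is integrable.
2. Inequalities (10) and (14) give $m(y)\le\exp\big(2\int_0^y(\gamma\mu+m)\big)$. By step 1 and (16), $m$ is integrable.
3. The same inequality and Lemma 3 now show that $m$ and $\mu$ are bounded.

Since $\|g_i\|^2\le\mu m$, both $g$ and its derivative are bounded on the segment. Thus $g$ has a limit at $t_*$, and the limit is admissible because $m$ is bounded.

The local solution of (8) through this limit is holomorphic and admissible in a small $\tau$-disc. By uniqueness it agrees with $g$ on the end of the segment. It therefore agrees with $g$ on the whole intersection of that disc with $\Delta_r$.

**Enlarging the disc.** Reflection handles boundary points in the lower half-plane. At $\tau=0$ and $\tau=2r$, the real solution supplies the local extension.

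Cover $\partial\Delta_r$ by finitely many of these discs, centered on $\partial\Delta_r$. If two of them meet, their intersection is convex and meets $\Delta_r$, so the two extensions agree there. We obtain an admissible solution in a neighborhood of $\overline{\Delta_r}$. This neighborhood contains $\Delta_{r'}$ for some $r'>r$.

Hence $r=\infty$ is good, which proves holomorphy in $\Omega$.

### B.4 The bounds

We have $d\tau/dt=2(1+\tau)$. Lemma 2 with $r=\infty$ gives

$$m\le\sec\alpha,\qquad |E|_g\le|1+\tau^{-1}|\sec\alpha.$$

Since $\|E\|\le m|E|_g$, this proves (3).

For (4), solve $\dot\Xi_1=U^\top U\Xi_1$ and $\dot\Xi_2=V^\top V\Xi_2$ with $\Xi_i(0)=I$. The residual satisfies

$$\dot E=-U^\top UE-EV^\top V, \tag{17}$$

so $\Xi_1^\top E\,\Xi_2=E(0)$.

Follow the ray $\tau=se^{\pm i\alpha}$ from $s=0$. On it, $dt=ds/\big(2(s+e^{\mp i\alpha})\big)$, so $\operatorname{Re}dt>0$ and $|dt|\le ds/2$. For $\xi=\Xi_1\xi_0$, identity (9) gives

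$$d(\xi^*h_1\xi)=2\|U\xi\|^2\operatorname{Re}dt+2\operatorname{Re}\big(\xi^*h_{12}F^\top\xi\,dt\big)\ge-\tan\alpha\;\xi^*h_1\xi\,ds.$$

Here we used (13) and $\kappa|F|_g\le\sqrt{m^2-1}\le\tan\alpha$. Integrating, and using $\|h_1\|\le\sec\alpha$, we get

$$\|\Xi_1^{-1}\|^2\le e^{|\tau|\tan\alpha}\sec\alpha.$$

The symmetry gives the same bound for $\Xi_2$. This proves (4) in both norms.

For (5), take $v\in\mathbb R^H$ and write the real vector $JW_0^\top v$ as $g_1\xi+g_2\eta$. From $g^\top Jg=J$ we obtain

$$v^\top(UU^\top+VV^\top)v=(g_1\xi+g_2\eta)^*J(g_1\xi-g_2\eta).$$

Its real part is $\xi^*h_1\xi+\eta^*h_2\eta\ge0$. $\square$

## C Singular trajectories

**Proof of Proposition 1.** Set all weights except $u=U_{11}$ and $v=V_{11}$ to zero. The flow becomes $\dot u=(1-uv)v$, $\dot v=(1-uv)u$.

For $u(0)=-v(0)=\varepsilon^{-1/2}$, the solution satisfies

$$u^2=v^2=\frac1{\varepsilon+(1+\varepsilon)\tau}.$$

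A domain strictly containing $\Omega$ contains a point of $\partial\Omega$, and hence a point with $\operatorname{Re}\tau<0$. At that point (5) fails for small $\varepsilon$. For real $t>0$, we have $\|E\|=1+u^2\to1+1/\tau$ as $\varepsilon\to0$. This proves part 1.

For part 2, note that $\delta=u^2-v^2$ is conserved. With $\omega=\sqrt{1+\delta^2/4}$, the function $z=(u+v)^2/2$ satisfies $\dot z=\omega^2-(z-1)^2$. For real $x$, one solution is

$$z(t)=1+\omega\tanh\big(\omega(t-x)\big).$$

It comes from real initial weights whenever $z(0)>0$, that is, whenever $x<\omega^{-1}\operatorname{artanh}\omega^{-1}$. It has poles at $x\pm i\pi/(2\omega)$.

As $x$ and $\omega>1$ vary, these poles are dense in $\{|\operatorname{Im}t|\le\pi/2\}\setminus\Omega^+$, a set containing $\partial\Omega^+$. A connected open set that contains $(0,\infty)$ and avoids all the poles therefore lies in $\Omega^+$. $\square$

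**Proof of Proposition 2.** For large $K$, prescribe $u_1=u_2=(2K)^{-1/2}$ and $u_3=K$ at time $t_0$. In backward time the weights decrease. They stay positive, because $u_1=u_2=0$ consists of equilibria and $u_3^2-u_1^2>0$ is conserved. So the trajectory extends back to a real initialization at $t=0$.

Put $z=u_1u_2u_3$, $\omega=u_3/K$ and $s=2K(t-t_0)$. Then

$$\frac{dz}{ds}=z(1-z)\Big(\omega+\frac{z}{2K^3\omega^2}\Big),\qquad \frac{d\omega}{ds}=\frac{z(1-z)}{2K^3\omega},$$

with $z=1/2$ and $\omega=1$ at $s=0$.

Continue the solution along $[0,4]$ and then around the circle $|s|=4$. By continuous dependence on parameters, $z$ converges uniformly along this path to $1/(1+e^{-s})$ as $K\to\infty$. The limit has residue $1$ at each of $\pm i\pi$, so $\oint z\,ds\to4\pi i$.

If the trajectory were holomorphic in $|t-t_0|<\varepsilon$ with $K>2/\varepsilon$, this integral would vanish. For large $K$ this is a contradiction. $\square$

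## D Summation of the expansion

### D.1 Preliminary bounds

Regard $\ell=L-p/2$ as a function of $t$ or of $\tau$, and put

$$w=1+\|U(0)\|^2+\|V(0)\|^2,\qquad a=\min(p,H)\,(1+\|E(0)\|)^2.$$

We have $a\le4pw^2$. Also $w-1\le\|U(0)\|_F^2+\|V(0)\|_F^2$, which is distributed as $\sigma^2\chi^2_{2pH}$. Hence

$$\mathbb E\,e^{bw}<\infty\qquad\text{for }b<1/(2\sigma^2). \tag{18}$$

We also use the standard bound for a $k\times l$ matrix $G$ with independent $\mathcal N(0,1)$ entries (Davidson & Szarek, 2001):

$$\mathbb P\big(\|G\|>\sqrt k+\sqrt l+u\big)\le e^{-u^2/2}\qquad(u\ge0). \tag{19}$$

**Lemma 4.**

1. *The solution is holomorphic for $|t|<1/w$, and there $|\ell|\le Ca(1-w|t|)^{-2}$. In particular, $|\ell|\le Ca$ for $|\tau|\le1/(2w)$.*
2. *For $\operatorname{Re}\tau>0$, we have $|\ell|\le Ca\sec^6\alpha$.*
3. *We have $\mathbb Ea^2\le CN^2$, and $\mathbb Ew^k\le C^k(\Lambda+k\sigma^2)^k$ for $k\ge1$.*

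*Proof.* The matrix $M=U^\top V$ has rank at most $\min(p,H)$, also in complex time. Since $\ell=\frac12\operatorname{Tr}M^\top M-\operatorname{Tr}M$,

$$|\ell|\le\tfrac32\min(p,H)(1+\|E\|)^2. \tag{20}$$

*Part 1.* Along a ray from the origin, $\varrho=\|U\|^2+\|V\|^2$ satisfies $d\varrho/d|t|\le2\varrho+\varrho^2$. Thus $1+\varrho\le w/(1-w|t|)$, which excludes blow-up in the disc $|t|<1/w$. By (17), $\|E(t)\|\le\|E(0)\|/(1-w|t|)$. Now apply (20), and note that $|t|\le|\tau|$ when $|\tau|\le1/2$.

*Part 2.* If $|\tau|\sec\alpha\le1$, then (4) gives $\|E\|\le e\sec\alpha\,\|E(0)\|$. Otherwise (3) gives $\|E\|\le2\sec^3\alpha$. Apply (20) in both cases.

*Part 3.* The moments of $w$ follow by integrating (19). For $a$, let the columns of $Q$ be an orthonormal basis of the range of $U(0)$. Then $M(0)=U(0)^\top Q\,Q^\top V(0)$. Given $U(0)$, the matrix $Q^\top V(0)$ has independent $\mathcal N(0,\sigma^2)$ entries and size $\min(p,H)\times p$. By (19),

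$$\mathbb E\|M(0)\|^4\le C\sigma^8p^2(p+H)^2.$$

The claim follows from $\min(p,H)(p+H)\le2pH$. $\square$

### D.2 Proof of Proposition 3

**Upper bound.** For $0<\theta<1$, Cauchy's estimate on the circle $|t|=\theta/w$ gives

$$|Y_s|/s!\le Cp(1-\theta)^{-2}\theta^{-s}\,\mathbb Ew^{s+2}.$$

Moreover $\mathbb Ew^{s+2}\le(s+2)!\,b^{-s-2}\,\mathbb Ee^{bw}$ for $b>0$. Using (18), and letting $\theta\uparrow1$ and $b\uparrow1/(2\sigma^2)$, we find that the upper limit is at most $2\sigma^2$.

**Lower bound.** Merging with $D$ or $R$ preserves nonnegativity of the coefficients of a polynomial. Merging with $D$ preserves the parity of the degree in $U$, and merging with $R$ reverses it. So the terms of $(\frac12D-R)^{\star(s+1)}$ with an odd number of factors $R$ have mean zero. All other terms carry a plus sign, and every monomial has a nonnegative Gaussian mean.

We may therefore bound $Y_s$ from below by keeping only those monomials of $(D/2)^{\star(s+1)}$ that involve $u=U_{11}$ and $v=V_{11}$ alone. They form the same merger for the scalar loss $u^2v^2/2$. This is a homogeneous polynomial of degree $s+2$ in $(u^2,v^2)$.

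Starting from $u=v=1$, the scalar loss evolves as $\frac12(1+2t)^{-2}$. Hence the coefficients of the polynomial sum to $2^{s-1}(s+1)!$. For $j+k=s+2$,

$$\frac{\mathbb E[u^{2j}v^{2k}]}{\sigma^{2s+4}}=(2j-1)!!\,(2k-1)!!\ge\frac{2^{s+2}j!\,k!}{(2j+1)(2k+1)}\ge\frac{(s+2)!}{(s+3)^2}.$$

Thus $Y_s\ge2^{s-1}\sigma^{2s+4}(s+1)!\,(s+2)!/(s+3)^2$, which gives the matching lower limit. $\square$

### D.3 Proof of Theorem 2

**A single trajectory.** Write $\ell=\sum_k\ell_k\tau^k$ near $0$. Then $\mathbb E\ell_k=b_k$, and Lemma 4 gives

$$|\ell_k|\le Ca(2w)^k. \tag{21}$$

So the Borel transform is entire, and it has the representation

$$\beta(z)=\sum_k\frac{\ell_kz^k}{k!}=\frac1{2\pi i}\oint_{|\zeta|=2w}e^{z\zeta}\,\ell\big|_{\tau=1/\zeta}\,\frac{d\zeta}\zeta.$$

By Theorem 1, the integrand is also holomorphic for $\operatorname{Re}\zeta>0$.

Fix $z\ge0$. If $z>1/(2w)$, replace the arc lying in $\operatorname{Re}\zeta>1/z$ by its chord. Otherwise keep the circle. On the resulting contour, $|e^{(z+u)\zeta}|\le e^{1+2w|u|}$ for every $u\in\mathbb C$. On the chord we have $\sec\alpha=z|\zeta|$, so

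$$\int_{\rm chord}\sec^6\alpha\,\frac{|d\zeta|}{|\zeta|}\le2(2wz)^6.$$

Parts 1 and 2 of Lemma 4 now give

$$|\beta(z+u)|\le Ca(1+wz)^6e^{2w|u|}\qquad(z\ge0,\ u\in\mathbb C). \tag{22}$$

By (22), the function $\tau^{-1}\int_0^\infty e^{-z/\tau}\beta(z)\,dz$ is holomorphic for $\operatorname{Re}\tau>0$. For $0<\tau<1/(2w)$ it equals $\ell$, by termwise integration and (21). Hence it equals $\ell$ on the whole half-plane.

**Averaging.** By (18) and (22), $\mathbb E\beta$ is holomorphic within distance $1/(4\sigma^2)$ of $[0,\infty)$. By (18) and (21), it equals $\sum_kb_kz^k/k!$ for $|z|<1/(4\sigma^2)$. So $\mathcal B=\mathbb E\beta$.

Setting $u=0$ in (22), and applying the Cauchy–Schwarz inequality with part 3 of Lemma 4, gives (6). Fubini's theorem then gives (7).

**The original time variable.** For $t=x+iy$ with $x>0$,

$$1+2\operatorname{Re}\frac1\tau=\operatorname{Re}\coth t=\frac{\coth x}{1+\sin^2y/\sinh^2x}\ge\frac{1/x}{1+y^2/x^2}=\operatorname{Re}\frac1t.$$

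So $\Omega$ contains the disc $\operatorname{Re}(1/t)>1$. In this disc we also have $|\tau|\ge c|t|$.

Repeat the argument for the Taylor series in $t$, with $\zeta=1/t$ and the chord $\operatorname{Re}\zeta=1+1/z$. On the chord, $\sec\alpha=|\tau^{-1}|/\operatorname{Re}\tau^{-1}\le Cwz$. The bound (22) becomes $Caw(1+wz)^6e^{z+2w|u|}$. The remaining steps then apply for $\operatorname{Re}(1/t)>1$. $\square$

### D.4 Proof of Theorem 3

By (6), cutting off the integral (7) at $Z$ changes it by at most $CN(1+\Lambda\tau)^6e^{-Z/2}$.

Since $n\le p+H$, we have $\sigma^2\le\Lambda/n$. For $k>n$, inequality (21), the Cauchy–Schwarz inequality and Lemma 4 give

$$|b_k|\le CN(C_1\Lambda k/n)^k$$

with an absolute constant $C_1\ge1$. Take $c=1/(C_1e^2)$. Using $k!\ge(k/e)^k$, we get

$$|b_kz^k|/k!\le CNe^{-k}\qquad(k>n,\ |z|\le\tau Z).$$

Thus the power series of $\mathcal B$ converges on $[0,\tau Z]$, and it represents $\mathcal B$ there by analytic continuation. Dropping its terms with $k>n$ costs at most $CNe^{-n}\le CNe^{-Z/2}$. Integrating the remaining terms gives $\sum_{k\le n}\pi_kb_k\tau^k$. $\square$

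### D.5 Proof of Corollary 1

By (19), there is an absolute constant $C_2$ for which the event $\mathcal A=\{w\le C_2\Lambda\}$ has probability tending to one. For the $j$-th model in the sequence, put

$$f_j(t)=\frac1{N'}\,\mathbb E\big[\mathbf 1_{\mathcal A}\,(L(t/T)-p/2)\big].$$

Since $T\asymp\Lambda$, parts 1 and 3 of Lemma 4 show that the $f_j$ are holomorphic and uniformly bounded in a fixed disc around $0$.

Every compact subset of $\lambda^{-1}\Omega$ eventually lies in $T\Omega$, with $|\arg(e^{2t/T}-1)|$ bounded away from $\pi/2$. For $\lambda=0$ this holds because that argument tends to $\arg t$. By parts 2 and 3 of Lemma 4, the $f_j$ are eventually holomorphic and uniformly bounded there as well.

The $s$-th Taylor coefficient of $L(t/T)-p/2$ is at most $Ca(2w/T)^s$ in modulus. Its values for $t\ge0$ are at most $Ca$ in modulus. By Hölder's inequality and part 3 of Lemma 4, for each fixed $s\ge0$,

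$$\mathbb E\big[\mathbf 1_{\mathcal A^c}\,a(w/T)^s\big]\le(\mathbb Ea^2)^{1/2}\big(\mathbb E(w/T)^{4s}\big)^{1/4}\,\mathbb P(\mathcal A^c)^{1/4}=o(N).$$

Hence the Taylor coefficients of $f_j$ converge to $(-1)^sy_s/s!$. Also $f_j(t)-(\mathbb E[L(t/T)]-p/2)/N'\to0$ for every $t\ge0$.

The union of the disc with $\lambda^{-1}\Omega$ is connected. By Montel's theorem, every subsequence of $(f_j)$ has a further subsequence converging locally uniformly on this union. All such limits have the same Taylor series at $0$, so they coincide. Their common value is the required extension of $f$. $\square$
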